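# Hampel's theorem without the uniform Glivenko–Cantelli property

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hampel theorem of Krätschmer, Schied and Zähle gives qualitative robustness of a continuous statistical functional only within a class of laws that obeys a uniform Glivenko–Cantelli theorem. We determine when this restriction can be removed, for countably generated integral probability metrics with finite envelope and at laws that are limits of empirical measures. The main part of our necessary and sufficient condition is a Markov inequality for the norm of the empirical measure. Under this condition, robustness extends to independent, non-identically distributed contamination, and in that form it has a converse that needs no consistency assumption. On the real line the condition holds for all weighted Kolmogorov and weighted $L^p$-metrics. For weighted Kolmogorov metrics over a Vapnik–Chervonenkis class it reduces to a covering property. For orthants and half-spaces in dimension at least two, weighted by a continuous increasing function of their Euclidean distance from the origin, it holds if and only if the weight satisfies the $\Delta_2$-condition.

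*Key words:* qualitative robustness, Hampel's theorem, integral probability metric, weighted Kolmogorov metric, Markov inequality, Vapnik–Chervonenkis class, $\Delta_2$-condition

## 1 Introduction

Let $(\mathcal M,d)$ be a metric space of probability measures, $T$ a statistical functional, and $\hat m_n$ the empirical measure of $n$ independent observations. The estimators $T(\hat m_n)$ are qualitatively robust at $\mu$ if for each $\varepsilon>0$ one can choose $\delta>0$ and $n_0$ such that, for $\nu\in\mathcal M$ and $n\ge n_0$,

$$d(\mu,\nu)\le\delta\quad\Longrightarrow\quad d'_{\rm Proh}\big(\mathrm{law}\{T(\hat m_n)|\mu\},\mathrm{law}\{T(\hat m_n)|\nu\}\big)\le\varepsilon. \tag{1}$$

If $d$ generates the weak topology, Hampel's theorem [7,8] derives (1) from the continuity of $T$.

Krätschmer, Schied and Zähle [9, Theorem 2.4] extended this theorem to finer metrics, and so to tail-dependent functionals. Their result gives (1) only for $\nu$ in a class $\mathcal M_0$ with the uniform Glivenko–Cantelli (UGC) property, which means that $d(\hat m_n,\nu)\to0$ in probability uniformly in $\nu\in\mathcal M_0$. They verified this property under a uniform moment bound. The bound was relaxed to uniform integrability in [10] for the $\psi$-weak topology, and in [20] for the weighted Kolmogorov metric and strongly mixing data. Zähle [21] localized the UGC assumption, and [11,21] treat $\psi$-weak topologies on locally uniformly integrating sets. Quantitative bounds for Fortet–Mourier metrics, which also generate $\psi$-weak topologies, are given in [18].

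A $\psi$-weakly convergent sequence is uniformly $\psi$-integrating, so these papers essentially settle the $\psi$-weak case for i.i.d. data. Other metrics behave differently. For a Kolmogorov metric with unbounded weight, every ball contains laws at which the Glivenko–Cantelli theorem fails altogether, and so no ball has the UGC property.

In this article we determine the integral probability metrics for which continuity implies (1) with *no restriction on $\nu$*. We assume that the class of test functions is countable and has a finite envelope, and that $\mu$ is a limit of empirical measures. Write $d(\mu,\nu)=\|\mu-\nu\|$. Theorem 2.4 shows that the unrestricted Hampel theorem at a single $\mu$ forces the global inequality

$$\mathbb P_\nu[\|\hat m_n\|>t]\le K\|\nu\|/t\qquad\text{for all }\nu,\ n,\ t.$$

Together with two local conditions, which are also necessary, this inequality is sufficient. The conclusion then extends to independent observations with different laws, of which only the average has to be close to $\mu$. For this stronger notion of robustness, the converse of Hampel's theorem holds without the consistency assumption of [9, Theorem 2.6].

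For the usual metrics built from probabilities of sets, the two local conditions can be omitted. The unrestricted theorem then holds either at all limits of empirical measures or at none, and in Section 3 we decide which case occurs. On the real line it holds for every weighted Kolmogorov metric, which removes the moment restrictions from [9, Corollary 3.2]. In higher dimensions the answer depends on the weight. For orthants and half-spaces the theorem holds for $(1+|x|)^\lambda$ and fails for $e^{|x|}$. In particular, the UGC assumption cannot simply be deleted from [9, Theorem 2.4]. Section 4 gives examples of robust and nonrobust functionals.

Several ingredients of the proofs are classical. The passage from locally uniform convergence to robustness is Hampel's argument, in the local form of [21, Theorem 2.1]. The truncation method comes from the weak law of large numbers in Banach spaces [12,13]. The improvement of a continuity property to a weak-type inequality is in the spirit of Stein's maximal principle [15]. On the line we use Daniels' identity [6]; linear bounds of this kind underlie the weighted Glivenko–Cantelli theory in [14,19], and their analogues for classes of sets are studied in [1]. Other notions of robustness for non-i.i.d. data can be found in [4,7,16]. As in [9], robustness is meant asymptotically. Unlike [20], we consider only independent observations.

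## 2 Qualitative robustness and an unrestricted Hampel theorem

Let $S$ be a measurable space. Let $\mathcal F$ be a countable class of measurable real functions on $S$ that contains the constant $1$ and has a finite envelope $\Phi:=\sup_{f\in\mathcal F}|f|$. For a finite signed measure $\sigma$ that integrates every $f\in\mathcal F$, put

$$\|\sigma\|:=\sup_{f\in\mathcal F}\Big|\int f\,d\sigma\Big|.$$

Let $\mathcal M$ be the set of *all* probability measures $\nu$ with $\|\nu\|<\infty$, and let $d(\mu,\nu):=\|\mu-\nu\|$. We call $d$ a metric, although we never use that it separates points. Note that $\|\nu\|\ge1$ and $\|\delta_x\|=\Phi(x)$.

We write $B(\mu,\delta)$ for the closed ball in $\mathcal M$, and $\sigma^{\le t}$ and $\sigma^{>t}$ for the restrictions of $\sigma$ to $\{\Phi\le t\}$ and $\{\Phi>t\}$. Under $\mathbb P_\nu$ the observations $X_1,X_2,\dots$ are i.i.d. with law $\nu$, and $\hat m_n=\frac1n\sum_{i\le n}\delta_{X_i}$. The set of all empirical measures is $\mathcal E$, and its closure in $\mathcal M$ is $\overline{\mathcal E}$.

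A statistical functional $T$ takes values in a complete separable metric space $(\mathbf T,d_{\mathbf T})$. It has to be defined only on $\mathcal E$ and at the point $\mu$ under consideration. We assume that $\hat T_n:=T(\hat m_n)$ is measurable on $S^n$. The Prohorov metric for laws on $\mathbf T$ is denoted by $d'_{\rm Proh}$.

**Definition 2.1 (Robustness)** *The sequence $(\hat T_n)$ is* robust against independent contamination *at $\mu\in\mathcal M$ if for every $\varepsilon>0$ there are $\delta>0$ and $n_0$ such that, for all $n\ge n_0$ and $\nu_1,\dots,\nu_n\in\mathcal M$,*

$$d\Big(\mu,\frac1n\sum_{i=1}^n\nu_i\Big)\le\delta\quad\Longrightarrow\quad d'_{\rm Proh}\big(\mu^{\otimes n}\circ\hat T_n^{-1},(\nu_1\otimes\dots\otimes\nu_n)\circ\hat T_n^{-1}\big)\le\varepsilon.$$

*If this is required only for $\nu_1=\dots=\nu_n$, the sequence is* qualitatively robust *at $\mu$.*

The second notion is that of [9, Definition 2.1] with the largest possible class, $\mathcal M_0=\mathcal M$. Following [9], we call $T$ *$\mathcal E$-continuous* at $\mu$ if $T(m_k)\to T(\mu)$ whenever $m_k\in\mathcal E$ and $d(m_k,\mu)\to0$. This condition is void for $\mu\notin\overline{\mathcal E}$. We therefore take $\mu\in\overline{\mathcal E}$, which the UGC assumption of [9] also implies.

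**Definition 2.2 (Hampel property)** *The metric $d$ has the* Hampel property *at $\mu\in\overline{\mathcal E}$ if $(\hat T_n)$ is qualitatively robust at $\mu$ for every $T$ that is $\mathcal E$-continuous at $\mu$.*

We shall use two global and two local conditions.

**(M)** There is $K<\infty$ such that $\mathbb P_\nu[\|\hat m_n\|>t]\le K\|\nu\|/t$ for all $\nu\in\mathcal M$, $n\in\mathbb N$ and $t>0$.

**(W)** There is $K<\infty$ such that $t\,\nu(\Phi>t)+\|\nu^{>t}\|\le K\|\nu\|$ for all $\nu\in\mathcal M$ and $t>0$.

**(C$_\mu$)** $\displaystyle\lim_{\delta\downarrow0}\limsup_{t\to\infty}\sup_{\nu\in B(\mu,\delta)}\|\nu^{>t}\|=0$.

**(B$_\mu$)** $\displaystyle\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{\nu\in B(\mu,\delta)}\mathbb E_\nu\|\hat m_n^{\le t}-\nu^{\le t}\|=0$ for every fixed $t$.

The last condition concerns only uniformly bounded test functions. In our examples it follows from the next property.

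**Definition 2.3 (Tame metric)** *Let $\mathcal M_t$ be the set of laws carried by $\{\Phi\le t\}$. The metric $d$ is* tame *if every $\mathcal M_t$ has the UGC property. It has a* Dini rate *if there is a nonincreasing $r:\mathbb N\to(0,\infty)$ with $\sum_jr(2^j)<\infty$ such that*

$$\mathbb E_\nu\,d(\hat m_n,\nu)\le t\,r(n)\qquad\text{for all }t\ge1,\ \nu\in\mathcal M_t,\ n\in\mathbb N.$$

A metric with a Dini rate is tame. If $d$ is tame, then $\overline{\mathcal E}$ contains every $\mu$ with $\int\Phi\,d\mu<\infty$, because such a $\mu$ is the limit of the laws $\mu(\,\cdot\,|\Phi\le t)$.

**Theorem 2.4 (Unrestricted Hampel theorem)** *For $\mu\in\overline{\mathcal E}$ the following statements are equivalent.*

*(i) The metric $d$ has the Hampel property at $\mu$.*

*(ii) For every $T$ that is $\mathcal E$-continuous at $\mu$, the sequence $(\hat T_n)$ is robust against independent contamination at $\mu$.*

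*(iii) Conditions (M), (C$_\mu$) and (B$_\mu$) hold.*

*If $d$ is tame, then (B$_\mu$) holds automatically. If $d$ has a Dini rate, then (i)–(iii) are also equivalent to the deterministic statement*

*(iv) Conditions (W) and (C$_\mu$) hold.*

The proof is given in Sections A.1 and A.2. The robustness in (ii) has a simple converse.

**Theorem 2.5 (Converse without consistency)** *If $(\hat T_n)$ is robust against independent contamination at $\mu\in\overline{\mathcal E}$, then $T(m)$ has a limit as $m\to\mu$ in $\mathcal E$. Hence, if $d$ has the Hampel property at $\mu$, this robustness holds if and only if $T$ is $\mathcal E$-continuous at $\mu$ for a suitable choice of the value $T(\mu)$.*

**Proof** Let $\varepsilon<1/2$, and take $\delta,n_0$ from Definition 2.1. Any two $m,m'\in\mathcal E\cap B(\mu,\delta)$ are empirical measures of a common order $n\ge n_0$, since we may repeat their points. Choosing Dirac measures for the $\nu_i$ gives

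$$\min\{1,d_{\mathbf T}(T(m),T(m'))\}=d'_{\rm Proh}(\delta_{T(m)},\delta_{T(m')})\le2\varepsilon.$$

The limit exists because $\mathbf T$ is complete, and it equals $T(\mu)$ if $\mu\in\mathcal E$. The second assertion follows from Theorem 2.4. □

For metrics built from probabilities of sets, (C$_\mu$) can be omitted too. Let $U$ be a countably generated measurable space, and let $(C_u)_{u\in U}$ be subsets of $S$ such that $1_{C_u}(x)$ is jointly measurable. For a countable set $\Lambda$ of $\sigma$-finite measures on $U$, put $\|h\|_\Lambda:=\sup_{\lambda\in\Lambda}\int|h|\,d\lambda$. Weighted suprema over countable sets are of this form, and so, by duality, are weighted $L^p$-norms.

**Definition 2.6 (Solid metric)** *If $\|u\mapsto1_{C_u}(x)\|_\Lambda<\infty$ for every $x\in S$, then*

$$d(\mu,\nu):=\|u\mapsto\mu(C_u)-\nu(C_u)\|_\Lambda$$

*is called a* solid metric.

Solid metrics fit our setting. Let $\mathcal F$ consist of $1$ and the functions $x\mapsto\int(1_A-1_{A^c})(u)1_{C_u}(x)\,\lambda(du)$, where $\lambda\in\Lambda$ and $A$ lies in a countable generating algebra. Then $\|\sigma\|=\max\{|\sigma(S)|,\|\sigma(C_\cdot)\|_\Lambda\}$.

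**Corollary 2.7 (Dichotomy)** *Let $d$ be solid and tame. If (M) holds, then (i) and (ii) hold at every $\mu\in\overline{\mathcal E}$. Otherwise they fail at every $\mu\in\overline{\mathcal E}$. If $d$ has a Dini rate, then (M) is equivalent to its case $n=1$, that is, to the existence of $K$ with*

$$t\,\nu(\Phi>t)\le K\|\nu\|\qquad\text{for all }\nu\in\mathcal M,\ t>0. \tag{2}$$

**Proof** By Theorem 2.4 it suffices to derive (W) and (C$_\mu$) from (2). Condition (W) follows from $\|\nu^{>t}\|\le\|\nu\|$.

Next, let $\mu_0\in B(\mu,\delta)$ be an empirical measure of order $k$. Each $\mu_0(C_u)$ is either zero or at least $1/k$, so

$$\nu^{>t}(C_u)\le k\,\nu(\Phi>t)\,\mu_0(C_u)+|\nu(C_u)-\mu_0(C_u)|.$$

For $\nu\in B(\mu,\delta)$ this gives $\|\nu^{>t}\|\le kK(\|\mu\|+\delta)\|\mu_0\|/t+2\delta$, which proves (C$_\mu$). □

**Remark 2.8** Tameness alone does not make (iv) sufficient. Let $S$ be the disjoint union of sets $A_j$, $j\ge0$, with $|A_j|=16^j$. Let $\mathcal F$ consist of $1$, the functions $2^j1_{A_j}$, and the finite sums $\sum_j2^j1_{A_j'}$ with $A_j'\subset A_j$ and $|A'_j|\le8^j$.

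Then $\Phi=2^j$ on $A_j$, so $d$ is tame. Condition (W) holds because $\nu(A_j)\le2^{-j}\|\nu\|$ and the test functions are nonnegative. For the Dirac measure $\mu$ on $A_0$ and $t\ge1$ we have $\|\nu^{>t}\|\le d(\nu,\mu)$, so (C$_\mu$) holds.

Now let $\nu$ spread mass $2^{-j}$ uniformly over $A_j$ for $J<j\le2J$, and put the remaining mass on $A_0$. Then $\|\nu\|\le2$. For $n=8^J$, however, $\|\hat m_n\|\ge\sum_{J<j\le2J}2^j\hat m_n(A_j)$. This sum has mean $J$ and variance at most $2^{1-J}$, so (M) fails. ◇

## 3 Examples for metrics with and without the Hampel property

### 3.1 Known results

Let $S$ be Polish and $\psi\ge1$ continuous. The $\psi$-weak topology is generated by $\mathcal F=\{1,\psi\}\cup\{2^{-j}g_j:j\ge1\}$, where $(g_j)$ is a convergence determining sequence of continuous functions with $|g_j|\le1$. Here $\Phi=\psi$, $\|\nu\|=\int\psi\,d\nu$ and $\overline{\mathcal E}=\mathcal M$, and $r(n)=2n^{-1/2}$ is a Dini rate.

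Condition (W) is Markov's inequality. Condition (C$_\mu$) holds because $\|\nu^{>t}\|\le2\int(\psi-t/2)^+d\nu$, and this integral is continuous in $\nu$ and decreases to $0$ in $t$. The Hampel property depends only on the topology of $d$, so it holds everywhere for every metric of the $\psi$-weak topology. This contains [9, Corollary 3.6]. For i.i.d. contamination it is essentially known from [11,21].

### 3.2 Solid metrics on the real line

Let $S=U=\mathbb R$, with $C_u=(-\infty,u]$ for $u<0$ and $C_u=(u,\infty)$ for $u\ge0$. In terms of distribution functions, a solid metric then has the form

$$d(\mu,\nu)=\|F_\mu-F_\nu\|_\Lambda,\qquad\text{where }\|1_{[-R,R]}\|_\Lambda<\infty\text{ for all }R. \tag{3}$$

This covers the $L^1$-Wasserstein metric, the Cramér metric, and all $L^p$-metrics with locally integrable weight. It also covers the weighted Kolmogorov metric $d_{(\phi)}(\mu,\nu)=\sup_u\phi(u)|F_\mu(u)-F_\nu(u)|$. Here, as in [9], $\phi\ge1$ is continuous, nonincreasing on $(-\infty,0)$ and nondecreasing on $(0,\infty)$. For $d_{(\phi)}$,

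$$\overline{\mathcal E}=\{\mu:\ \phi(u)\mu(C_u)\to0\text{ as }|u|\to\infty\}. \tag{4}$$

Indeed, the set on the right is closed and contains $\mathcal E$. Each of its elements is the limit of its images under the projections onto $[-R,R]$, and these images lie in $\overline{\mathcal E}$ by the Glivenko–Cantelli theorem.

**Theorem 3.1 (Hampel's theorem on the line)** *Let $d$ be of the form (3), and let $\mu\in\overline{\mathcal E}$. Then (i) and (ii) of Theorem 2.4 hold, and for $0<\delta<\varepsilon$,*

$$\limsup_{n\to\infty}\sup_{\nu\in B(\mu,\delta)}\mathbb P_\nu[d(\hat m_n,\mu)>\varepsilon]\le1-\Big(1-\frac\delta\varepsilon\Big)^2. \tag{5}$$

*If $d=d_{(\phi)}$ and $\phi(u)\to\infty$ as $|u|\to\infty$, then the limit exists and equality holds.*

The proof is given in Section A.3. The theorem replaces the moment class in [9, Corollary 3.2] by the whole space $\mathcal M$, and the moment condition on $\mu$ by (4). For independent data it likewise dispenses with the uniform integrability assumed in [20].

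**Corollary 3.2** *In the setting of Theorem 3.1, suppose that $d_{\mathbf T}(T(m),T(\mu))\le L\,d(m,\mu)$ for some $L>0$ and all $m\in\mathcal E$. Then*

$$\limsup_{n\to\infty}\sup_{\nu\in B(\mu,\delta)}d'_{\rm Proh}(\mathbb P_\mu\circ\hat T_n^{-1},\mathbb P_\nu\circ\hat T_n^{-1})\le\sqrt{2L\delta}.$$

**Proof** We may assume $2L\delta<1$. Put $\varepsilon=\sqrt{2\delta/L}$, so that $\delta<\varepsilon$ and $L\varepsilon=2\delta/\varepsilon=\sqrt{2L\delta}$. The Prohorov distance between $\mathbb P_\nu\circ\hat T_n^{-1}$ and $\delta_{T(\mu)}$ is at most $\max\{L\varepsilon,\mathbb P_\nu[d(\hat m_n,\mu)>\varepsilon]\}$. Now apply (5), which also shows that $\mathbb P_\mu\circ\hat T_n^{-1}\to\delta_{T(\mu)}$. □

### 3.3 Weighted Kolmogorov metrics over VC classes

Let $\mathcal C\ni S$ be a countable class of measurable sets with Vapnik–Chervonenkis (VC) dimension at most $V$, where $1\le V<\infty$. Let $w:\mathcal C\to[1,\infty)$ satisfy $w(S)=1$ and $\Phi(x)=\sup_{C\ni x}w(C)<\infty$. We consider the solid metric

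$$d(\mu,\nu)=\sup_{C\in\mathcal C}w(C)|\mu(C)-\nu(C)|. \tag{6}$$

We use the standard bound

$$\mathbb E_\nu\sup_{C\in\mathcal C}|\hat m_n(C)-\nu(C)|\le c_0\sqrt{V/n}, \tag{7}$$

in which $c_0$ is universal [17, Theorems 2.6.4 and 2.14.1]. If $\nu\in\mathcal M_t$, then all sets of weight greater than $t$ are $\nu$-null. Hence (7) gives a Dini rate.

**Theorem 3.3 (Covering criterion)** *Suppose that there is $L\in\mathbb N$ such that, for every $t\ge1$, each finite subset of $\{t<\Phi\le2t\}$ is covered by at most $L$ sets of $\mathcal C$ of weight at least $t/L$. Then the metric (6) has the Hampel property at every $\mu\in\overline{\mathcal E}$. If there is no such $L$, it has the Hampel property at no $\mu\in\overline{\mathcal E}$.*

**Proof** By Corollary 2.7 we must show that the covering property is equivalent to (2). Covering the sample points that lie in $\{t<\Phi\le2t\}$ gives

$$\hat m_n(t<\Phi\le2t)\le L\Big(\frac{L\|\nu\|}t+\sup_C|\hat m_n(C)-\nu(C)|\Big).$$

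Take expectations and let $n\to\infty$ to obtain $\nu(t<\Phi\le2t)\le L^2\|\nu\|/t$. Summation over $t,2t,4t,\dots$ gives (2) for $t\ge1$. For $t<1$, (2) is trivial.

Conversely, assume (2), and let $A$ be a nonempty finite subset of $\{t<\Phi\le2t\}$. Every law $\pi$ on $A$ satisfies $t\le K\|\pi\|$, so $w(C)\pi(C)\ge t/(2K)$ for some $C$. This set meets $A$, and hence $w(C)\le2t$. Therefore $\pi(C)\ge1/(4K)$, and $C$ belongs to $\mathcal C_t:=\{C:w(C)\ge t/(2K)\}$.

Apply the minimax theorem to the finitely many traces of $\mathcal C_t$ on $A$. It yields a finitely supported law $Q$ on $\mathcal C_t$ with $Q\{C:x\in C\}\ge1/(4K)$ for all $x\in A$. The sets $\{C:x\in C\}$, $x\in A$, form a class of VC dimension less than $2^{V+1}$ [2]. Choose $L\ge2K$ with $c_0\sqrt{2^{V+1}/L}<1/(4K)$. By (7), applied to this class, $L$ independent draws from $Q$ cover $A$ with positive probability. □

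### 3.4 Orthants, half-spaces, and the $\Delta_2$-condition

Let $S=\mathbb R^N$ with the Euclidean norm $|\cdot|$. For $y\in\mathbb R^N$ let $O_y=\prod_iI(y_i)$, where $I(a)$ is $(a,\infty)$, $(-\infty,a)$ or $\mathbb R$ according as $a>0$, $a<0$ or $a=0$. For a unit vector $v$ and $s\ge0$ let $H_{v,s}=\{x:\langle v,x\rangle>s\}$. Let $dv$ be the uniform law on the unit sphere.

Let $\phi:[0,\infty)\to[1,\infty)$ be continuous and strictly increasing with $\phi(0)=1$. We consider the metrics

$$
\begin{aligned}
d_O(\mu,\nu)&=\sup_y\phi(|y|)\,|\mu(O_y)-\nu(O_y)|,\\
d_\infty(\mu,\nu)&=\sup_{v,s}\phi(s)\,|\mu(H_{v,s})-\nu(H_{v,s})|,\\
d_p(\mu,\nu)&=\Big(\iint|\mu(H_{v,s})-\nu(H_{v,s})|^p\,dv\,d(\phi^p)(s)\Big)^{1/p},\qquad1<p<\infty.
\end{aligned}
$$

By pointwise approximation of the indicators, the suprema can be restricted to rational $y$ and $s$ and a countable dense set of directions $v$. So all three metrics are solid. For $\phi(s)=\sqrt{1+s}$, the square of $d_2$ is a multiple of the energy distance [3].

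**Theorem 3.4 ($\Delta_2$-criterion)** *Let $N\ge2$, and let $d$ be $d_O$ or $d_p$ with $1<p\le\infty$. If*

$$\sup_{s>0}\phi(2s)/\phi(s)<\infty, \tag{$\Delta_2$}$$

*then $d$ has the Hampel property at every $\mu\in\overline{\mathcal E}$. Otherwise it has the Hampel property at no $\mu\in\overline{\mathcal E}$.*

The proof is given in Section A.4. By Theorem 3.1, no growth condition is needed in dimension one. The $\Delta_2$-condition also occurs in [10, Theorems 2.8 and 2.15], where it decides whether risk functionals are continuous. Here it decides whether continuous functionals are robust.

## 4 Examples for robust and nonrobust statistical functionals

**Example 4.1** *(Optimal revenue)* The functional $T(\nu)=\sup_{u>0}u\,\nu((u,\infty))$ is the best expected revenue from a posted price when valuations have law $\nu$. It is 1-Lipschitz for $d_{(\phi)}$ with $\phi(u)=1+|u|$. By Theorem 3.1, its plug-in estimators are robust against independent contamination at every $\mu$ with $|u|\mu(C_u)\to0$. Neither $\mu$ nor the contaminating laws need to have a finite mean. Corollary 3.2 gives the bound $\sqrt{2\delta}$ for i.i.d. contamination. ◇

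**Example 4.2** *(Continuous ranked probability score)* For fixed $y$, the score $T(\nu)=\int(F_\nu(u)-1_{\{u\ge y\}})^2du$ equals $d(\nu,\delta_y)^2$ for the Cramér metric $d(\mu,\nu)=\|F_\mu-F_\nu\|_{L^2}$. Projection onto $[-R,R]$ and dominated convergence show that $\overline{\mathcal E}=\mathcal M$. So, for this metric, the empirical score is robust against independent contamination at every law with a finite score. ◇

**Example 4.3** *(A Lipschitz functional that is not robust)* On $\mathbb R^2$, take the metric (6) for the orthants $O_y$ with weights $(1+|y_1|)(1+|y_2|)$. The bivariate analogue of Example 4.1,

$$T(\nu)=\sup_{a,b>0}ab\,\nu\big((a,\infty)\times(b,\infty)\big),$$

is 1-Lipschitz. Let $\int\Phi\,d\mu<\infty$; for instance, $\mu$ may be Gaussian. Then $\mathbb E_\mu\hat T_n\le\int\Phi\,d\mu$ for all $n$.

Let $\pi$ be uniform on the points $(2^j,2^{J-j})$, $0\le j\le J$. An orthant containing $k+1$ of these points has weight at most $4\cdot2^{J-k}$, so $\|\pi\|\le4\cdot2^J/(J+1)$. With $q=\sqrt J\,2^{-J}$, the laws $\nu_J=(1-q)\mu+q\pi$ therefore converge to $\mu$.

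With probability at least $1-1/e$, a sample of size $n=\lceil1/q\rceil$ from $\nu_J$ contains a point of the support of $\pi$. In that case $\hat T_n\ge2^J/n\ge\sqrt J/2$. Hence $(\hat T_n)$ is not qualitatively robust at $\mu$. ◇

## A Remaining proofs

### A.1 Auxiliary results

We regard measures as elements of $\ell^\infty(\mathcal F)$ and take expectations coordinatewise. Since $\mathcal F$ is countable, all norms below are measurable. Let $Y_1,\dots,Y_n$ be independent random elements, and let $\xi_1,\dots,\xi_n$ be independent random signs that are independent of everything else. We use the following standard facts.

(a) For bounded $Y_i$ and any constant $z$, symmetrization [12, Lemma 6.3] gives

$$\mathbb E\Big\|\sum(Y_i-\mathbb EY_i)\Big\|\le2\,\mathbb E\Big\|\sum\xi_i(Y_i-z)\Big\|,\qquad\mathbb E\Big\|\sum\xi_i(Y_i-\mathbb EY_i)\Big\|\le2\,\mathbb E\Big\|\sum(Y_i-\mathbb EY_i)\Big\|.$$

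(b) By Jensen's inequality, deleting terms from a sum of independent bounded centered elements does not increase its expected norm.

(c) For bounded $Y_i$, the Efron–Stein inequality [5, Theorem 3.1] gives $\operatorname{Var}\|\sum Y_i\|\le\sum\mathbb E\|Y_i\|^2$.

(d) For symmetric $Y_i$, Lévy's inequality [12, Proposition 2.3] gives $\mathbb P[\max_i\|Y_i\|>s]\le2\,\mathbb P[\|\sum Y_i\|>s]$.

(e) If the $Y_i$ are symmetric, $\|Y_i\|\le b$ and $\mathbb P[\|\sum Y_i\|>s]\le1/24$, then $\mathbb E\|\sum Y_i\|\le6b+6s$. This is Hoffmann-Jørgensen's inequality [12, Proposition 6.8].

The first lemma adapts the argument behind Le Cam's Poissonization inequality; cf. [17, Sections 3.5 and 3.6].

**Lemma A.1** *Let $X_1,\dots,X_n$ be independent with laws $\nu_1,\dots,\nu_n$, and put $\nu=\frac1n\sum\nu_i$. For $k\le n$ and $t>0$,*

$$\mathbb E\Big\|\sum_{i\le k}(\delta_{X_i}^{\le t}-\nu_i^{\le t})\Big\|\le7n\,\mathbb E_\nu\|\hat m_n^{\le t}-\nu^{\le t}\|.$$

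**Proof** Put $Y(x)=\delta_x^{\le t}-\nu^{\le t}$. By (b) and (a), the left-hand side is at most $2\,\mathbb E\|\sum_{i\le n}\xi_iY(X_i)\|$.

Let $J_1,\dots,J_n$ be i.i.d. uniform on $\{1,\dots,n\}$ and independent of the $X_i$. Given these indices, let $X'_1,\dots,X'_n$ be independent with laws $\nu_{J_1},\dots,\nu_{J_n}$. Unconditionally, the $X'_j$ are i.i.d. with law $\nu$. The set $I=\{J_1,\dots,J_n\}$ contains each $i$ with the same probability, which is at least $1-1/e$.

Conditionally on the indices, use (b) to keep only the first occurrence of each index. Then apply Jensen's inequality to the randomness of $I$. This gives

$$\mathbb E\Big\|\sum_j\xi_jY(X'_j)\Big\|\ge\mathbb E\Big\|\sum_{i\in I}\xi_iY(X_i)\Big\|\ge(1-e^{-1})\,\mathbb E\Big\|\sum_{i\le n}\xi_iY(X_i)\Big\|.$$

By (a), the first expression is at most $2n\,\mathbb E_\nu\|\hat m_n^{\le t}-\nu^{\le t}\|$. Finally, $4/(1-e^{-1})<7$. □

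The proof of Theorem 2.4 passes through the following condition; cf. [21, Theorem 2.1].

**(L$_\mu$)** For all $\varepsilon,\eta>0$ there are $\delta>0$ and $n_0$ such that $\mathbb P_\nu[d(\hat m_n,\mu)>\varepsilon]\le\eta$ for all $\nu\in B(\mu,\delta)$ and $n\ge n_0$.

**Lemma A.2** *Assume (L$_\mu$), and let $0<\varepsilon\le1$ and $0<\eta\le10^{-3}$. There are $\delta\in(0,\varepsilon]$ and $n_1\in\mathbb N$ such that, for $\nu\in B(\mu,\delta)$, $n\ge n_1$ and $3\varepsilon n\le t\le6\varepsilon n$,*

$$n\,\nu(\Phi>t)\le10\eta,\qquad\mathbb E_\nu\|\hat m_n^{\le t}-\nu^{\le t}\|\le84\varepsilon,\qquad\|\nu^{\le t}-\mu\|\le169\varepsilon. \tag{A.1}$$

*Consequently, for $\nu\in B(\mu,\delta)$ and all $t\ge3\varepsilon n_1$,*

$$t\,\nu(\Phi>t)\le\varepsilon,\qquad\|\nu^{>t}\|\le170\varepsilon. \tag{A.2}$$

**Proof** Take $\delta\le\varepsilon$ and $n_0$ from (L$_\mu$), and put $a=(2n_0+1)\varepsilon+\|\mu\|$. The identity

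$$\delta_{X_{n_0+1}}=(n_0+1)(\hat m_{n_0+1}-\mu)-n_0(\hat m_{n_0}-\mu)+\mu$$

shows that $\nu(\Phi\le a)\ge1-2\eta\ge1/2$ for all $\nu\in B(\mu,\delta)$. Choose $n_1\ge\max\{n_0,a/\varepsilon\}$, and fix $\nu,n,t$ as in the statement.

Let $(X'_i)$ be an independent copy of $(X_i)$, and put $Y_i=\delta_{X_i}-\delta_{X'_i}$. Then $\mathbb P[\|\sum Y_i\|>2\varepsilon n]\le2\eta$. With $q=\mathbb P[\|Y_1\|>2\varepsilon n]$, fact (d) gives $1-(1-q)^n\le4\eta$. Hence $nq\le-\log(1-4\eta)\le5\eta$. Since $t-a\ge2\varepsilon n$, we have $q\ge\nu(\Phi>t)\nu(\Phi\le a)$. This proves the first bound in (A.1).

Let $Z=\hat m_n^{\le t}$, and let $Z'$ be its independent copy. By the first bound, $\mathbb P[\|Z-\mu\|>\varepsilon]\le11\eta$, and so $\mathbb P[\|Z-Z'\|>2\varepsilon]\le22\eta<1/24$. The difference $Z-Z'$ is a sum of independent symmetric terms of norm at most $2t/n\le12\varepsilon$. Jensen's inequality and (e) give

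$$\mathbb E\|Z-\nu^{\le t}\|\le\mathbb E\|Z-Z'\|\le84\varepsilon.$$

The event $\{\|Z-\nu^{\le t}\|\le168\varepsilon\}$ thus has probability at least $1/2$, so it meets $\{\|Z-\mu\|\le\varepsilon\}$. This proves the third bound.

For (A.2), apply (A.1) with $n=\lfloor t/(3\varepsilon)\rfloor$ and use $\|\nu-\mu\|\le\varepsilon$. □

**Lemma A.3** *Assume (W). Suppose that there is $c\ge1$ such that*

$$n\,\mathbb E_\nu\|\hat m_n^{\le t}-\nu^{\le t}\|\le ct\qquad\text{for all }\nu\in\mathcal M,\ n\in\mathbb N,\ t\ge cn\|\nu\|. \tag{A.3}$$

*Then (M) holds.*

**Proof** Let $b=n\|\nu\|$, $t\ge cb$ and $Z=n\|\hat m_n^{\le t}\|$. By (W), we have $n\|\nu^{\le t}\|\le(1+K)b$, and so $\mathbb E_\nu Z\le(1+K+c)t$. By (c) and (W),

$$\operatorname{Var}Z\le n\int_{\{\Phi\le t\}}\Phi^2\,d\nu\le n\int_0^t2s\,\nu(\Phi>s)\,ds\le2Kbt.$$

Moreover, $\mathbb P_\nu[\hat m_n\ne\hat m_n^{\le t}]\le Kb/t$. Chebyshev's inequality now gives

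$$\mathbb P_\nu\big[n\|\hat m_n\|>(2+K+c)t\big]\le3Kb/t.$$

For $t<cb$ the same probability is at most $1\le cb/t$. So (M) holds with the constant $(2+K+c)\max\{3K,c\}$. □

### A.2 Proof of Theorem 2.4

Clearly (ii) implies (i). The remaining assertions follow from seven steps.

*Step 1: (i) implies (L$_\mu$).* The functional $T=d(\cdot,\mu)$ is continuous, and hence qualitatively robust at $\mu$. Given $\varepsilon$, take $\delta\le\varepsilon$ and $n_0$ from Definition 2.1, and fix $\mu_0\in\mathcal E\cap B(\mu,\delta)$.

As $\mu_0$ has finite support, $\hat T_n\to d(\mu_0,\mu)\le\varepsilon$ almost surely under $\mathbb P_{\mu_0}$. For $\nu\in B(\mu,\delta)$ and $n\ge n_0$, the laws of $\hat T_n$ under $\mathbb P_\nu$ and $\mathbb P_{\mu_0}$ have Prohorov distance at most $2\varepsilon$. Thus, for large $n$ and uniformly in $\nu\in B(\mu,\delta)$,

$$\mathbb P_\nu[\hat T_n>6\varepsilon]\le\mathbb P_{\mu_0}[\hat T_n\ge3\varepsilon]+3\varepsilon\le4\varepsilon.$$

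*Step 2: (L$_\mu$) implies (ii).* Take $\varepsilon,\eta,\delta,n_1$ as in Lemma A.2, and let $n\ge n_1$ and $t=3\varepsilon n$. Let $X_1,\dots,X_n$ be independent with average law $\nu\in B(\mu,\delta)$. Then $\mathbb P[\hat m_n\ne\hat m_n^{\le t}]\le n\nu(\Phi>t)\le10\eta$. Lemma A.1 and (A.1) give $\mathbb E\|\hat m_n^{\le t}-\mu\|\le(7\cdot84+169)\varepsilon=757\varepsilon$. Hence

$$\mathbb P[d(\hat m_n,\mu)>\sqrt\varepsilon\,]\le10\eta+757\sqrt\varepsilon.$$

Let $T$ be $\mathcal E$-continuous at $\mu$, and let $\gamma>0$. For small $\varepsilon$ and $\eta$ we obtain $\mathbb P[d_{\mathbf T}(\hat T_n,T(\mu))>\gamma]\le\gamma$. So the law of $\hat T_n$ is within Prohorov distance $\gamma$ of $\delta_{T(\mu)}$. The same is true under $\mathbb P_\mu$, and the triangle inequality gives (ii).

*Step 3: (L$_\mu$) implies (C$_\mu$) and (B$_\mu$).* Condition (C$_\mu$) follows from (A.2). For (B$_\mu$), fix $t$ and take $\varepsilon,\delta,n_1$ as in Lemma A.2. Let $\nu\in B(\mu,\delta)$, and let $n\ge n_1$ be so large that $s:=3\varepsilon n\ge t$. We apply (a), then (b) conditionally on the sample, and then (a) again:

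$$
\begin{aligned}
\mathbb E_\nu\|\hat m_n^{\le t}-\nu^{\le t}\|&\le\frac2n\,\mathbb E_\nu\Big\|\sum\xi_i\delta_{X_i}^{\le t}\Big\|\le\frac2n\,\mathbb E_\nu\Big\|\sum\xi_i\delta_{X_i}^{\le s}\Big\|\\
&\le4\,\mathbb E_\nu\|\hat m_n^{\le s}-\nu^{\le s}\|+\frac{2\|\nu^{\le s}\|}{\sqrt n}\le336\varepsilon+\frac{2(\|\mu\|+169)}{\sqrt n}.
\end{aligned}
$$

Since $\varepsilon$ is arbitrary, (B$_\mu$) holds.

*Step 4: (L$_\mu$) implies (W) and (M).* Take $\delta,n_1$ from Lemma A.2 with $\varepsilon=1$ and $\eta=10^{-3}$. For an arbitrary $\pi\in\mathcal M$ put $q=\delta/(2\|\mu\|\|\pi\|)\le1/2$. Both norms are at least $1$, so $q(\|\mu\|+\|\pi\|)\le\delta$. Therefore

$$(1-q')\mu+q'\pi\in B(\mu,\delta)\qquad\text{for }0\le q'\le q. \tag{A.4}$$

Apply (A.2) to $\mu$ and to $(1-q)\mu+q\pi$. For $t\ge3n_1$ this gives

$$t\,\pi(\Phi>t)+\|\pi^{>t}\|\le\frac{341}q=\frac{682\|\mu\|}\delta\,\|\pi\|.$$

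For $t<3n_1$ the left-hand side is at most $2t+\|\pi\|\le(6n_1+1)\|\pi\|$. This proves (W).

To verify (A.3), put $c=\max\{196,6n_1,12\|\mu\|/\delta\}$. Let $k\in\mathbb N$, $t\ge ck\|\pi\|$ and $n=\lfloor t/3\rfloor$. Then $3n\le t\le6n$, $n\ge n_1$, and $k/n\le6k/t\le q$.

Consider $k$ observations with law $\pi$ and $n-k$ observations with law $\mu$, all independent. By (A.4), their average law lies in $B(\mu,\delta)$. Lemma A.1 and (A.1) yield

$$k\,\mathbb E_\pi\|\hat m_k^{\le t}-\pi^{\le t}\|\le7\cdot84\,n\le196\,t.$$

Thus (A.3) holds, and Lemma A.3 gives (M).

*Step 5: (iii) implies (L$_\mu$).* Given $\varepsilon,\eta>0$, put $\gamma=\min\{\varepsilon,\varepsilon\eta/K\}$. By (C$_\mu$), there are $\delta\le\gamma$ and $t$ with $\|\nu^{>t}\|\le\gamma$ for all $\nu\in B(\mu,\delta)$.

Suppose that $q:=\nu(\Phi>t)>0$. Given that exactly $k$ observations fall in $\{\Phi>t\}$, these observations are i.i.d. with law $\nu^{>t}/q\in\mathcal M$. By (M), the conditional probability of $\|\hat m_n^{>t}\|>\varepsilon$ is at most $Kk\gamma/(qn\varepsilon)$. The count $k$ has mean $nq$, so

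$$\mathbb P_\nu[\|\hat m_n^{>t}\|>\varepsilon]\le K\gamma/\varepsilon\le\eta.$$

This bound is trivial if $q=0$.

By (B$_\mu$), after decreasing $\delta$ we also have $\mathbb P_\nu[\|\hat m_n^{\le t}-\nu^{\le t}\|>\varepsilon]\le\eta$ for large $n$, uniformly on $B(\mu,\delta)$. With probability at least $1-2\eta$, therefore,

$$d(\hat m_n,\mu)\le\|\hat m_n^{>t}\|+\|\hat m_n^{\le t}-\nu^{\le t}\|+\|\nu^{>t}\|+d(\nu,\mu)\le4\varepsilon.$$

*Step 6: tameness implies (B$_\mu$).* Put $g_s(k)=\sup_{\pi\in\mathcal M_s}\mathbb E_\pi d(\hat m_k,\pi)$ and $g_s(0)=0$. Let $A\subset\{\Phi\le s\}$ satisfy $\nu(A)>0$, let $\nu_A=\nu(\,\cdot\,|A)$, and let $k_A$ be the number of observations in $A$. The restrictions to $A$ satisfy

$$n(\hat m_n-\nu)|_A=\sum_{i:X_i\in A}(\delta_{X_i}-\nu_A)+(k_A-n\nu(A))\,\nu_A.$$

Conditioning on $k_A$ and using $\|\nu_A\|\le s$, we get

$$n\,\mathbb E_\nu\|(\hat m_n-\nu)|_A\|\le\mathbb E_\nu[k_Ag_s(k_A)]+s\sqrt{n\nu(A)}. \tag{A.5}$$

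If $d$ is tame, then $g_t(k)\to0$, because $d\le2t$ on $\mathcal M_t$. With $A=\{\Phi\le t\}$, (A.5) bounds the expectation in (B$_\mu$) by $\max_{k\le n}kg_t(k)/n+t/\sqrt n$, which tends to $0$.

*Step 7: a Dini rate and (W) imply (M).* Let $t\ge n\|\nu\|$, and split $\{\Phi\le t\}$ into the sets $A_j=\{t2^{-j-1}<\Phi\le t2^{-j}\}$, $j\ge0$. If $A_j$ is nonempty, then $t2^{-j}\ge1$. By (W), $n\nu(A_j)\le K2^{j+1}$.

With $\ell_j=2^{\lfloor j/2\rfloor}$, we have $k\,r(k)\le r(1)\ell_j+k\,r(\ell_j)$ for all $k$. We apply (A.5) with $s=t2^{-j}$ to each $A_j$ of positive measure and sum:

$$n\,\mathbb E_\nu\|\hat m_n^{\le t}-\nu^{\le t}\|\le t\sum_{j\ge0}\Big(r(1)2^{-j/2}+2K\,r(\ell_j)+\sqrt{2K}\,2^{-j/2}\Big).$$

The series converges and does not depend on $\nu$, $n$ or $t$. So (A.3) holds, and Lemma A.3 gives (M). □

### A.3 Proof of Theorem 3.1

Let $G_n$ be the empirical distribution function of $n$ independent uniform variables on $(0,1)$, and put $\Delta_n=\sup_v|G_n(v)-v|$. Daniels' identity ([6]; see [14, Section 9.1]) states that

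$$\mathbb P\Big[\sup_{0<v\le1}G_n(v)/v>s\Big]=1/s\qquad\text{for all }n\in\mathbb N,\ s\ge1. \tag{A.6}$$

Let $D'$ and $D''$ be independent variables with this tail, and define

$$D_n=\max\Big\{\sup_{0<v\le1}\frac{G_n(v)}v,\ \sup_{0\le v<1}\frac{1-G_n(v)}{1-v}\Big\}\ge1.$$

Condition on the number $k$ of points in $(0,1/2]$, with $0<k<n$. By (A.6), the first supremum restricted to $v\le1/2$ and the second restricted to $v\ge1/2$ have the joint law of $\big(\frac{2k}nD',\frac{2(n-k)}nD''\big)$. On the remaining ranges both suprema lie in $[1,1+2\Delta_n]$. Hence $D_n$ converges in law to $\max\{D',D''\}$, whose tail is $1-(1-1/s)^2$.

*Upper bound.* Let $\gamma>0$, and choose $\mu_0\in\mathcal E\cap B(\mu,\gamma)$, supported in $[-R,R]$, say. Under any $\nu$, we can realize $F_{\hat m_n}$ as $G_n\circ F_\nu$. Outside $[-R,R]$, the function $F_{\mu_0}$ equals $0$ or $1$. Therefore, pointwise on $\mathbb R$,

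$$|F_{\hat m_n}-F_{\mu_0}|\le D_n|F_\nu-F_{\mu_0}|+\Delta_n1_{[-R,R]}.$$

For $\nu\in B(\mu,\delta)$ it follows that

$$d(\hat m_n,\mu)\le\gamma+D_n(\delta+\gamma)+\Delta_n\|1_{[-R,R]}\|_\Lambda.$$

The right-hand side does not depend on $\nu$. Letting $n\to\infty$ and then $\gamma\downarrow0$ proves (5). In particular (L$_\mu$) holds, and Step 2 of Section A.2 gives (ii) and hence (i).

*Lower bound.* Let $d=d_{(\phi)}$, where $\phi(u)\to\infty$ as $|u|\to\infty$. Fix $\gamma\in(0,\delta)$ and put $\delta'=\delta-\gamma$. For $R>0$, let $\rho$ be the atomless measure with $\rho([-R,R])=0$ and $\rho(C_u)=\delta'/\phi(u)$ for $|u|\ge R$. Its two halves have masses $q_\pm=\delta'/\phi(\pm R)$. Put $q=q_++q_-$.

By (4), we can take $R$ so large that $q<1$, $q\|\mu\|\le\gamma$, and $\phi(u)\mu(C_u)\le\gamma$ for $|u|\ge R$. Since $\phi(u)\rho(C_u)\le\delta'$ for all $u$, the law $\nu=(1-q)\mu+\rho$ lies in $B(\mu,\delta)$.

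Generate a sample from $\nu$ as a mixture, and let $k_\pm$ be the numbers of points drawn from the two halves of $\rho$. For a point $X$ from the right half, $\phi(R)/\phi(X)$ is uniform on $(0,1)$. For $u\ge R$, the inequality $\phi(R)/\phi(X)<\phi(R)/\phi(u)$ implies $X>u$. Moreover, $\phi(R)/\phi(u)$ ranges over $(0,1]$. The left half is treated in the same way.

Given $k_\pm\ge1$, identity (A.6) therefore shows that $d(\hat m_n,\mu)$ is stochastically at least

$$\delta'\max\Big\{\frac{k_+}{nq_+}D',\ \frac{k_-}{nq_-}D''\Big\}-\gamma.$$

Since $k_\pm/(nq_\pm)\to1$ in probability,

$$\liminf_{n\to\infty}\mathbb P_\nu[d(\hat m_n,\mu)>\varepsilon]\ge1-\Big(1-\frac{\delta-\gamma}{\varepsilon+\gamma}\Big)^2.$$

Letting $\gamma\downarrow0$ completes the proof. □

### A.4 Proof of Theorem 3.4

Orthants and half-spaces form VC classes, so $d_O$ and $d_\infty$ have a Dini rate by Section 3.3. For $1<p<\infty$, the space $L^p$ has type $p'=\min\{p,2\}$. Thus independent centered elements satisfy $\mathbb E\|\sum Y_i\|^{p'}\le C\sum\mathbb E\|Y_i\|^{p'}$ [12, Section 9.2], and $d_p$ has a Dini rate of order $n^{1/p'-1}$. By Corollary 2.7, it remains to show that (2) is equivalent to ($\Delta_2$).

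Let $\kappa(\theta)$ be the $dv$-measure of the cap $\{v:v_1>\theta\}$. It is nonincreasing, positive for $\theta<1$, and zero for $\theta\ge1$. Since $N\ge2$, it tends to $0$ as $\theta\uparrow1$.

For $d_O$ and $d_\infty$ we have $\Phi(x)=\phi(|x|)$. For $p<\infty$ and $|x|=R>0$,

$$\Phi(x)^p=\max\Big\{1,\int\kappa(s/R)\,d(\phi^p)(s)\Big\}.$$

It follows that

$$\tfrac12\kappa(\theta)\,\phi(\theta R)^p\le\Phi(x)^p\le\phi(R)^p\qquad\text{for }0<\theta<1. \tag{A.7}$$

*($\Delta_2$) implies (2).* In all cases $\Phi\le\phi(|\cdot|)$. So it suffices to bound $\phi(R)\,q$ by a multiple of $\|\nu\|$, where $R>0$ and $q=\nu(|x|>R)$.

The set $\{|x|>R\}$ is covered by the $2N$ sets $\{\pm x_i>R/\sqrt N\}$, which are both orthants and half-spaces. For $d_O$ and $d_\infty$ this gives $\phi(R/\sqrt N)\,q\le2N\|\nu\|$.

For $p<\infty$ and $s\le R/2$, Fubini's theorem gives $\int\nu(H_{v,s})\,dv\ge\kappa(1/2)\,q$. By Jensen's inequality,

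$$\|\nu\|^p\ge\max\big\{1,\ (\kappa(1/2)q)^p(\phi(R/2)^p-1)\big\}\ge\tfrac12\big(\kappa(1/2)\,q\,\phi(R/2)\big)^p.$$

In both cases ($\Delta_2$) yields the required bound.

*(2) implies ($\Delta_2$).* Let $\nu$ be uniform on the sphere of radius $R$. There $\Phi$ has a constant value $\Phi_R$, and (2) gives $\Phi_R\le K\|\nu\|$. We have $\nu(H_{v,s})=\kappa(s/R)$, and $O_y\subset H_{y/|y|,|y|}$ for $y\ne0$.

For $d_O$ and $d_\infty$ and any $\theta\in(0,1)$, it follows that

$$\phi(R)\le K\max\{\phi(\theta R),\ \kappa(\theta)\phi(R)\}.$$

Choose $\theta$ with $K\kappa(\theta)<1$. Then $\phi(R)\le K\phi(\theta R)$ for all $R$, and iteration gives ($\Delta_2$).

For $p<\infty$, splitting the integral at $s=\theta R$ gives

$$\|\nu\|^p\le1+\int\kappa(s/R)^p\,d(\phi^p)(s)\le\phi(\theta R)^p+\kappa(\theta)^{p-1}\Phi_R^p.$$

Since $p>1$, we can choose $\theta<1$ with $K^p\kappa(\theta)^{p-1}\le1/2$. Then $\Phi_R^p\le2K^p\phi(\theta R)^p$. Applying (A.7) with $\sqrt\theta$ in place of $\theta$, we obtain

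$$\kappa(\sqrt\theta)\,\phi(\sqrt\theta R)^p\le4K^p\phi(\theta R)^p\qquad\text{for all }R>0.$$

Iteration again gives ($\Delta_2$). □
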